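# On the Convergence of FedProx without Sample Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic federated methods are commonly analyzed under two conditions: the expected local losses are smooth, and the gradient noise has a bounded moment. We ask what these conditions guarantee for FedProx, whose workers minimize a sampled loss instead of differentiating it. The answer depends on the order $q$ of the moment and the dimension $d\ge2$. If $q\le d$, which includes bounded variance, FedProx can make no progress at all, however small the noise and however large the minibatch. If $q>d$, the squared gradient norm has a worst-case error floor, which we determine up to absolute constants. Both lower bounds hold for identical workers and a convex objective. Finally, $\rho$-weakly convex sample losses restore dimension-free convergence without data similarity or Lipschitz losses. The condition $\gamma\rho<1$ on the step size $\gamma$ is sharp: for $\gamma\rho>1$, the noise can be amplified exponentially in $d$.

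## I. Introduction

Federated learning trains one model on data that remain with many workers. In FedAvg [2], each worker takes stochastic gradient steps and a server averages the results. In FedProx [3], each worker instead minimizes its loss plus a quadratic penalty.

Beikmohammadi, Khirirat and Magnússon [1] analyze both methods without data similarity assumptions through the inequality
$$V_{k+1}\le(1+b_1\gamma_k^2)V_k-b_2\gamma_kW_k+b_3\gamma_k^2. \tag{1}$$
Here $V_k$ is the expected optimality gap, $W_k$ is the expected squared gradient norm, and $\gamma_k$ is the step size. Their FedProx result is unusual in that it places no curvature or Lipschitz condition on individual sample losses. It assumes only smooth expected losses and bounded variance.

These assumptions describe the noise at points chosen before the sample is drawn. A proximal point is chosen afterwards, and it can seek out the places where the sample is least typical. This raises a natural question: *how much does a pointwise moment bound on the noise guarantee for a sampled proximal step?*

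### A. Contributions

We show that the threshold is the Sobolev exponent $q=d$. For $q\le d$, there is no guarantee beyond the trivial one. In particular, Propositions 2 and 4 of [1] do not hold under their stated assumptions. For $q>d$, noise level $\sigma$ and minibatch size $m$, the error floor has order $\sigma^2\Phi$, capped by the trivial bound, where
$$\Phi:=\min\Big\{1,\frac dm\Big\}+\Big(\frac{q-1}{m(q-d)}\Big)^{2-2/q}. \tag{2}$$
The lower bound covers every step size schedule. It holds for any number of workers if $m\le2^d$, and otherwise once their number is logarithmic in the horizon. We then prove (1) for weakly convex samples and show that the weak convexity restriction on the step size is sharp.

### B. Notations

We write $B(x,r)$ for a closed Euclidean ball, $y_{(1)}$ for the first coordinate of $y$, and $\operatorname{avg}_B$ for the Lebesgue average over $B$. The oscillation of $u$ on $B$ is $\operatorname{osc}_Bu=\max_Bu-\min_Bu$. A function $F$ is $\rho$-weakly convex if $F+\frac\rho2\|\cdot\|^2$ is convex. As in [1], $\mathrm{prox}_{\gamma F}(x)$ is a global minimizer of $F(y)+\|y-x\|^2/(2\gamma)$. Ties are broken by any fixed measurable rule. The letters $c,C$ denote positive absolute constants.

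## II. Prior Works

Three lines of research are relevant: analyses without data similarity, stochastic proximal methods, and uniform control of random functions.

### A. Data Similarity Assumptions

The original FedProx analysis [3] bounds local gradients by the global gradient. One can instead bound them by function gaps, as Khaled and Richtárik [4] do for SGD. This device is used in [1] and, for FedAvg with partial participation, in [5]. We use it too, together with the weighted summation in [1], [4].

### B. Stochastic Proximal Methods

The guarantees we know, apart from [1], restrict the curvature of each sample. Convex samples are treated in [6], [7], and Lipschitz weakly convex samples by Davis and Drusvyatskiy [8]. Deng and Gao [9] obtain a minibatch speedup through algorithmic stability, a technique also used in [10]. The closest work is by Yuan and Li [11], who analyze stochastic FedProx for Lipschitz samples that are smooth or weakly convex. Later work relaxes Lipschitz continuity [12], studies step size stability [13], and develops the stability analysis of non-convex minibatch-prox [14]. These analyses rely on convex subproblems. We determine what happens without that property.

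### C. Uniform Control of Random Functions

Our threshold comes from two classical facts: Morrey's inequality holds for $q>d$, and points have zero $q$-capacity for $q\le d$ [15]. Our construction for the term $d/m$ borrows the idea of offering a sample exponentially many ways to overfit, from lower bounds for empirical risk minimization [16], [17]. Those bounds concern one minimization, whereas we must trap an entire trajectory at all step sizes. Appendix F uses a random covering in the spirit of [18].

## III. Main Convergence Theorems

Let $d\ge2$. We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $f_i(x)=\mathbf E F_i(x;\xi)$. Each $F_i$ is jointly measurable and continuously differentiable in $x$.

**Assumption 1.** Each $f_i$ has a finite infimum $f_i^{\inf}$ and an $L$-Lipschitz gradient.

**Assumption 2.** For some $q\in[2,\infty)$ and all $i,x$,
$$\mathbf E\nabla F_i(x;\xi)=\nabla f_i(x),\qquad \mathbf E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^q\le\sigma^q .$$

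In round $k$, worker $i$ averages $m$ fresh independent sample losses to form $\hat F_i^k$. FedProx then sets
$$x^{k+1}=\frac1n\sum_{i=1}^n\mathrm{prox}_{\gamma_k\hat F_i^k}(x^k).$$
The setting of [1] is $q=2$ and $m=1$. With $f^{\inf}=\inf f$, define
$$V_k=\mathbf E[f(x^k)-f^{\inf}],\qquad W_k=\mathbf E\|\nabla f(x^k)\|^2,\qquad \Delta^{\inf}=f^{\inf}-\frac1n\sum_if_i^{\inf}.$$
Smoothness gives the trivial bound $W_0\le2LV_0$.

For the lower bounds, fix any $L,\sigma,V_0>0$ and $n,m\ge1$. A *homogeneous instance* is a problem satisfying both assumptions, with initial gap $V_0$, in which all workers share one distribution and $f$ is convex. We also require each sample loss to be bounded below and to have a Lipschitz gradient, with unspecified constants. Such instances have $\Delta^{\inf}=0$.

**Theorem 1 (At most $d$ moments).** *Let $2\le q\le d$.*

*(a) For every compact interval $\Gamma\subset(0,\infty)$, there is a homogeneous instance on which FedProx, with any step sizes in $\Gamma$, almost surely satisfies*
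$$\|\nabla f(x^k)\|^2=2LV_0\quad\text{for all }k\ge0. \tag{3}$$

*(b) For $\gamma_k=\gamma_0/(k+1)^\nu$ with $\gamma_0>0$ and $\nu\in(0,1)$, there is a homogeneous instance on which (3) holds with probability at least $1/2$.*

**Theorem 2 (More than $d$ moments: upper bound).** *Let Assumptions 1 and 2 hold with $q>d$, and let $\gamma_k=1/(2LK^{1/3})$. Then the proximal points exist almost surely, and*
$$\min_{0\le k<K}W_k\le\frac{12LV_0+4L\Delta^{\inf}}{K^{2/3}}+C\sigma^2\Phi\Big(1+\frac{q}{(q-2)\,nK^{1/3}}\Big).$$

**Theorem 3 (More than $d$ moments: lower bound).** *Let $q>d$, and suppose that $m\le2^d$ or $n\ge8\ln(2K)$. For all positive step sizes $\gamma_0,\dots,\gamma_{K-1}$, there is a homogeneous instance with*
$$\min_{0\le k<K}W_k\ge c\min\{LV_0,\sigma^2\Phi\}.$$
*If $\Phi$ is replaced by $\min\{1,d/m\}$, the gradient noise can be taken bounded by $\sigma$ everywhere.*

The proofs are in Appendices B–D. To see why $d$ appears, place a well of depth $h$ and radius $\varepsilon$ at a random location in the unit ball. It contributes about $h^q\varepsilon^{d-q}$ to the $q$th moment at any fixed point. For $q<d$, narrow wells cost almost nothing, yet the proximal step finds them.

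Fix any bound on $\Delta^{\inf}$ and let $K\to\infty$ under the condition of Theorem 3. By Theorems 2 and 3, the worst-case accuracy of the best schedule is
$$\Theta\big(\min\{LV_0,\sigma^2\Phi\}\big),$$
with constants independent of $d,q,m$ and $n$. Adding workers does not lower this floor.

The bounds also identify the required minibatch size. For $\epsilon\le c\min\{LV_0,\sigma^2\}$, guaranteeing $\min_kW_k\le\epsilon$ for all $n$ requires, and is achieved with,
$$m=\Theta\bigg(\frac{d\sigma^2}{\epsilon}+\frac{q-1}{q-d}\Big(\frac{\sigma^2}{\epsilon}\Big)^{\frac{q}{2q-2}}\bigg).$$

## IV. Applications in Federated Learning

### A. FedProx and Error-feedback FedProx under Bounded Variance

Proposition 2 of [1] asserts (1) for FedProx with constants depending only on $L,\sigma$ and $\Delta^{\inf}$. This would give a uniform $\mathcal O(K^{-1/2})$ rate, contradicting Theorem 1(a) with $q=2$. The proof in [1] applies unbiasedness and the variance bound at the proximal point, which depends on the sample. By Theorem 3, even uniformly bounded noise does not repair the claim.

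The same conclusion applies to error-feedback FedProx [1, Proposition 4], because the identity is an admissible compressor. The FedAvg results of [1] are unaffected. In particular, FedAvg converges at the rate $\mathcal O(K^{-1/2})$ on all our instances.

### B. Weakly Convex Sample Losses

A one-sided curvature bound recovers (1).

**Proposition 1 (Below the threshold).** *Let Assumptions 1 and 2 hold with $q=2$, and let every sample loss be $\rho$-weakly convex. If $\gamma_k\le1/(2L)$ and $\gamma_k\rho\le1-\delta$ for some $\delta\in(0,1]$, then FedProx satisfies (1) with*
$$b_1=4L^2,\qquad b_2=\frac12,\qquad b_3=4L^2\Delta^{\inf}+\frac{(2L+\rho)\sigma^2}{\delta^2m}.$$
*Moreover, a fixed step size that does not depend on $\Delta^{\inf}$ gives*
$$\min_{0\le k<K}W_k\le C\bigg(\sigma\sqrt{\frac{(L+\rho)V_0}{mK}}+\frac{L(V_0+\Delta^{\inf})}{K^{2/3}}+\frac{\rho V_0}{K}\bigg).$$

Unlike [11, Theorem 3], this requires neither Lipschitz samples nor an upper bound on their curvature. That theorem does give a speedup in $n$, which we do not claim.

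The condition $\gamma\rho<1$ is usually imposed to make the subproblem tractable. The next result shows that it matters even when the subproblem is solved exactly.

**Proposition 2 (Above the threshold).** *Fix $L,\rho,\gamma>0$ with $\gamma\rho>1$. There is $a=a(L,\rho,\gamma)>0$ such that, for every $m$ and all sufficiently large $d$, the following holds. For every $\sigma>0$, there are $\rho$-weakly convex sample losses with mean $f_i(x)=\frac L2\|x\|^2$, satisfying Assumption 2 with $q=2$, for which FedProx with step size $\gamma$ has*
$$W_k\ge e^{ad/m}\,\frac{\sigma^2}{n}\qquad\text{for all }k\ge1,\ n\ge1\text{ and }x^0.$$

Table I summarizes the results.

| Ref. | Condition on each sample | Noise moment | Worst-case behavior |
|---|---|---|---|
| [11] | Lipschitz and smooth | bounded noise | $\mathcal O(K^{-1/2})$ |
| Theorem 1 | none | $q\le d$ | no progress |
| Theorems 2, 3 | none | $q>d$ | floor $\Theta(\min\{LV_0,\sigma^2\Phi\})$ |
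| Proposition 1 | weakly convex, $\gamma\rho<1$ | $q=2$ | $\mathcal O(K^{-1/2})$ |
| Proposition 2 | weakly convex, $\gamma\rho>1$ | $q=2$ | floor exponential in $d$ |

*Table I: Results for stochastic FedProx with smooth expected losses.*

## V. Conclusions

With no curvature bound on the samples, FedProx needs more noise moments than dimensions. Even then, it needs a minibatch larger than the dimension to reach an accuracy well below the noise level. Weak convexity removes both requirements when $\gamma\rho<1$. Our results concern exact proximal steps, as defined in [1], and do not describe particular inexact local solvers. They leave open the boundary case $\gamma\rho=1$, and the floor when both $m>2^d$ and $n<8\ln(2K)$.

## Appendix A. Useful Inequalities

For a worker $i$, a point $x$ and a step size $\gamma$, write
$$\hat N=\hat F_i-f_i,\qquad p=\mathrm{prox}_{\gamma f_i}(x),\qquad \hat p=\mathrm{prox}_{\gamma\hat F_i}(x),\qquad u=(\hat p-p)/\gamma .$$
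For $s>d$, let $\kappa_s=\big(\frac{s-1}{s-d}\big)^{1-1/s}$. The second term of $\Phi$ equals $(\kappa_qm^{1/q-1})^2$, and $\kappa_{2d}\le2$.

We use the following case of [19, Theorem 4.1]. If $Y_j$ are independent centered Euclidean vectors with $\|Y_j\|\le R$, then for $s\ge2$,
$$\Big\|\sum_jY_j\Big\|_{L^s}\le C\Big(\sqrt{s\textstyle\sum_j\mathbf E\|Y_j\|^2}+sR\Big). \tag{4}$$

The first lemma is Morrey's inequality with explicit constants.

**Lemma 1.** *Let $B$ be a ball of radius $r$, and put $[G]_s=(\operatorname{avg}_BG^s)^{1/s}$. If $N\in C^1$ satisfies $\|\nabla N\|\le G_1+G_2$ with $G_1,G_2\ge0$, then for $q>d$,*
$$\operatorname{osc}_BN\le8r\big(2[G_1]_{2d}+\kappa_q[G_2]_q\big).$$

*Proof.* Fix $y\in B$. The balls $B_t=y+t(B-y)$, $0\le t\le1$, increase to $B$ and have volume $t^d|B|$. Hence $\tau(w)=\min\{t:w\in B_t\}$ has density $d\cdot t^{d-1}$ when $w$ is uniform in $B$. Integrating along segments from $y$ gives
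$$|N(y)-\operatorname{avg}_BN|\le2r\int_0^1\operatorname{avg}_{B_t}\|\nabla N\|\,\mathrm dt\le\frac{2r}{d-1}\operatorname{avg}_B\big(\tau^{1-d}\|\nabla N\|\big).$$
For $s>d$ and $s'=s/(s-1)$, we have $\operatorname{avg}_B\tau^{(1-d)s'}=d\frac{s-1}{s-d}$. Thus $[\tau^{1-d}]_{s'}\le d\kappa_s\le2(d-1)\kappa_s$. Apply Hölder's inequality with $s=2d$ to $G_1$ and with $s=q$ to $G_2$. ∎

**Lemma 2.** *Let Assumption 1 hold and $\gamma=\gamma_k\le1/(2L)$. If $\|\mathbf Eu\|\le\beta$ and $\mathbf E\|u\|^2\le v^2$ for all $i,x$, then*
$$V_{k+1}\le(1+8L^3\gamma^3)V_k-\frac\gamma2W_k+8L^3\gamma^3\Delta^{\inf}+\gamma\beta^2+\frac{L\gamma^2v^2}{2n}. \tag{5}$$
*For a fixed step size $\gamma\le1/(2LK^{1/3})$, it follows that*
$$\min_{k<K}W_k\le\frac{6V_0}{\gamma K}+16L^3\gamma^2\Delta^{\inf}+2\beta^2+\frac{L\gamma v^2}n. \tag{6}$$

*Proof.* Condition on $x^k=x$ and restore worker indices. Since $p_i=x-\gamma\nabla f_i(p_i)$ and $\gamma L\le1/2$,
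$$\|\nabla f_i(p_i)-\nabla f_i(x)\|\le\gamma L\|\nabla f_i(p_i)\|\le2\gamma L\|\nabla f_i(x)\|.$$
We have $x^{k+1}=x-\gamma G$, where $G=\frac1n\sum_i(\nabla f_i(p_i)-u_i)$ has variance at most $v^2/n$. Smoothness gives
$$\mathbf Ef(x^{k+1})\le f(x)-\frac\gamma2\|\nabla f(x)\|^2+\frac\gamma2\|\mathbf EG-\nabla f(x)\|^2+\frac{L\gamma^2v^2}{2n}.$$
Using $\|\nabla f_i\|^2\le2L(f_i-f_i^{\inf})$, we get
$$\|\mathbf EG-\nabla f(x)\|^2\le2\beta^2+16\gamma^2L^3\big(f(x)-f^{\inf}+\Delta^{\inf}\big).$$
This proves (5). For (6), multiply (5) by $(1+8L^3\gamma^3)^{-k-1}$, sum over $k<K$, and use $(1+8L^3\gamma^3)^K\le3$. ∎

## Appendix B. Proof of Theorem 1

A *cell* is a random $C^2$ function $H$ that vanishes outside $B(0,1)$ and satisfies, for all $y$,
$$\mathbf EH(y)=0,\qquad\mathbf E\nabla H(y)=0,\qquad\mathbf E\|\nabla H(y)\|^q\le1 .$$
Let $\hat H$ be the average of $m$ independent copies. We first turn a cell into a barrier that works at many step sizes at once.

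**Lemma 3.** *Let $H$ be a cell, let $h>0$, and put $\theta=\mathbf P(\min\hat H\le-h)$ and $g=\min\{\sqrt{2LV_0},\sigma h/300\}$. For every compact interval $\Gamma\subset(0,\infty)$, there is a homogeneous instance with the following properties for any step sizes in $\Gamma$.*

- *If $\theta=1$, then almost surely $\|\nabla f(x^k)\|=g$ for all $k$.*
- *If $\theta\ge1/2$, then $\|\nabla f(x^k)\|=g$ for all $k<K$ with probability at least $1-Ke^{-n/8}$.*

*Proof.* Let $f(y)=\phi(y_{(1)})$, where $\phi(0)=0$ and $\phi'(t)=\min\{g,(g+Lt)_+\}$. Then $f$ is convex and $L$-smooth, $\phi(t)\ge gt$, and $f^{\inf}=-g^2/(2L)$. Choose $x^0$ with $x^0_{(1)}\ge0$ and gap $V_0$. It suffices to keep the iterates in the half-space $\{y_{(1)}\ge0\}$, where $\|\nabla f\|=g$.

Let $\Lambda$ be a maximal subset of the hyperplane $\{y_{(1)}=2\}$ with pairwise distances at least 2. Define the *layer* of radius $r$ by
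$$N_r(y)=\sigma r\sum_{w\in\Lambda}H(y/r-w).$$
It vanishes unless $r<y_{(1)}<3r$. The sample loss is $f+\sum_rN_r$, where $r$ runs over the finitely many integer powers of 3 in $[6g\min\Gamma,\,18g\max\Gamma)$. One sample uses the same $H$ in every term. The balls $B(rw,r)$ have disjoint interiors, so Assumption 2 holds. Each sample is bounded below and has a Lipschitz gradient.

Fix $x$ with $x_{(1)}\ge0$, and let $x'$ be its projection onto $\{y_{(1)}=0\}$. Up to a constant, the proximal objective is
$$\Psi(z)=\phi(z_{(1)})+\hat N(z)+\frac{\|z-x'\|^2}{2\gamma}-\frac{x_{(1)}z_{(1)}}\gamma .$$
Put $D=-\sigma\min\hat H\ge0$. By maximality of $\Lambda$, the layer of radius $r$ has a center within $\sqrt8\,r$ of $x'$. Hence there is a point $y$ with
$$\hat N(y)=-Dr,\qquad r\le y_{(1)}\le3r,\qquad\|y-x'\|\le4r.$$
Since $\phi(t)+t^2/(2\gamma)\ge-\gamma g^2/2$, every $z$ with $z_{(1)}\le r$ satisfies
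$$\Psi(y)-\Psi(z)\le3gr+\frac{8r^2}\gamma+\frac{\gamma g^2}2-Dr-\hat N(z). \tag{7}$$

Choose the layer with $r\in[6\gamma g,18\gamma g)$. If $z_{(1)}\le r/2$, any layer containing $z$ has radius at most $r/2$, so $\hat N(z)\ge-Dr/2$. The right side of (7) is then at most $r(148g-D/2)$. This is negative when $\min\hat H\le-h$, because then $D\ge300g$. On that event,
$$\hat p_{(1)}>r/2\ge3\gamma g.$$

For every minibatch we also have $\hat p_{(1)}\ge-\gamma g$. Indeed, if $\hat p_{(1)}<0$, the noise vanishes near $\hat p$, and stationarity gives $\hat p_{(1)}=x_{(1)}-\gamma\phi'(\hat p_{(1)})$.

The average therefore stays in the half-space whenever at least a quarter of the workers have $\min\hat H\le-h$. This is certain if $\theta=1$. If $\theta\ge1/2$, Hoeffding's inequality bounds the failure probability in each round by $e^{-n/8}$. ∎

**A cell with one narrow well.** Let $\chi(y)=\int_{\|y\|}^\infty\omega(t)\,\mathrm dt$, where $\omega\ge0$ is smooth, has compact support in $(0,1)$, and satisfies $\int_0^1\omega(t)^q\,d\,t^{d-1}\,\mathrm dt=1$. Then $\operatorname{avg}_{B(0,1)}\|\nabla\chi\|^q=1$. By $L^q$ duality, the supremum of the height $A=\chi(0)=\max\chi$ over such $\omega$ is
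$$\Big(\int_0^1(d\,t^{d-1})^{-1/(q-1)}\,\mathrm dt\Big)^{1-1/q}=\begin{cases}\infty,&q\le d,\\ d^{-1/q}\kappa_q,&q>d.\end{cases} \tag{8}$$

Let $\pi,\varepsilon\in(0,1]$. Draw $U$ uniformly from $B(0,1/2)$ and, independently, $I\sim\mathrm{Bernoulli}(\pi)$. Set
$$S(y)=I\,\alpha\,\chi\big(2(y-U)/\varepsilon\big),\qquad\alpha=\tfrac12\varepsilon^{1-d/q}\pi^{-1/q},\qquad H=\tfrac12(\mathbf ES-S).$$
Then $\mathbf E\|\nabla S(y)\|^q\le\pi(2\alpha/\varepsilon)^q\varepsilon^d=1$, so $H$ is a cell. Also $\mathbf ES\le\pi\varepsilon^d\alpha A$. If $\pi\varepsilon^d\le1/(2m)$ and some sample in the minibatch has $I=1$, evaluation at that sample's $U$ gives
$$\min\hat H\le-\frac{\alpha A}{4m}. \tag{9}$$

**Part (a).** Take $\pi=1$ and $\varepsilon=1/(2m)$. By (8) and (9), Lemma 3 applies with $\theta=1$ and arbitrarily large $h$. Thus we can take $g=\sqrt{2LV_0}$. ∎

**Part (b).** Keep $g=\sqrt{2LV_0}$ and the same $f$, with $x^0=0$. Let $I_k$ be independent Bernoulli variables with means $\pi_k=(k+1)^{-\nu/2}$, and define
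$$t_0=0,\qquad t_{k+1}=(1-I_k/n)(t_k+\gamma_kg).$$
Divide time into consecutive blocks, where the block starting at $k$ has length $\lceil(k+1)^\nu\rceil$. On this block, the step sizes sum to at most $2\gamma_0$, and the means sum to at least $(k+1)^{\nu/2}/2$. By Borel–Cantelli, all but finitely many blocks contain an index with $I_j=1$. Such a block takes a value $t$ to at most $(1-1/n)t+2\gamma_0g$. Hence $\sup_kt_k<\infty$ almost surely. Choose $r>0$ with $\mathbf P(\sup_kt_k\le r)\ge1/2$.

Use the single layer $N_r$, built from the cell above with $\pi=\varepsilon=1$, but randomize its height. The height equals $A_k$ with probability $\pi_k-\pi_{k+1}$, where $A_0<A_1<\cdots$ are chosen next. Centering is done conditionally on the height, so the mixture is still a cell.

Each conditional mean $\mathbf E[S\mid A]$ is 1-Lipschitz and vanishes outside the unit ball, so it is at most 1. A minibatch containing a sample of height at least $A_k$ therefore has $D\ge\sigma(A_k/(4m)-1/2)$. By (8), we can choose $A_k$ so large that (7), with $\gamma=\gamma_k$ and $\hat N(z)=0$, is negative. For such a minibatch, $x_{(1)}\ge0$ implies $\hat p_{(1)}>r$. For every minibatch, stationarity gives $\hat p_{(1)}\ge\min\{r,\,x_{(1)}-\gamma_kg\}$.

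Realize $I_k$ as the indicator that the first sample of worker 1 in round $k$ has height at least $A_k$. Put $s_k=(r-x^k_{(1)})_+$. All heights are at least $A_0$, so $s_1=0$. Whenever $s_k\le r$, convexity of the positive part gives
$$s_{k+1}\le(1-I_k/n)(s_k+\gamma_kg).$$
On the event $\sup_kt_k\le r$, induction yields $s_k\le t_k\le r$ for all $k\ge1$. Thus $x^k_{(1)}\ge0$ for all $k$, which proves (3). ∎

## Appendix C. Proof of Theorem 2

**Splitting the noise.** Fix $y$, and let $X_1,\dots,X_m$ be the gradient errors of the samples at $y$. Put
$$R=2\sigma m^{1/q},\qquad X_j'=X_j\mathbf 1\{\|X_j\|\le R\},\qquad Z_j=\|X_j-X_j'\|.$$
Since $\mathbf EX_j=0$, we have $\|\nabla\hat N(y)\|\le G_1(y)+G_2(y)$, where
$$G_1=\Big\|\frac1m\sum_j(X_j'-\mathbf EX_j')\Big\|,\qquad G_2=\frac1m\sum_jZ_j+\mathbf EZ_1 .$$
Note that $d^{1/q}\le d^{1/d}<3/2$. If $m\le d$, then $G_1\le2R\le6\sigma$. If $m>d$, apply (4) with $s=2d$ and use
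$$dR/m=2\sigma d^{1/q}(d/m)^{1-1/q}\le3\sigma\sqrt{d/m}.$$
In both cases,
$$\|G_1(y)\|_{L^{2d}}\le C\sigma\sqrt{\min\{1,d/m\}}. \tag{10}$$

Next, $\mathbf P(Z_j\ne0)\le2^{-q}/m$ by Markov's inequality. Let $J_j$ count the indices $l\ne j$ with $Z_l\ne0$. Hölder's inequality over the nonzero terms gives
$$\Big(\sum_jZ_j\Big)^q\le\sum_j(1+J_j)^{q-1}Z_j^q\le\sum_j2^{qJ_j}Z_j^q.$$
Here $J_j$ is independent of $Z_j$, and $\mathbf E2^{qJ_j}\le(1+1/m)^m\le e$. Hence $\mathbf E(\sum_jZ_j)^q\le em\sigma^q$. Together with Jensen's inequality for the term $\mathbf EZ_1$, this gives
$$\|G_2(y)\|_{L^q}\le4\sigma m^{1/q-1}. \tag{11}$$

**Locating the proximal point.** Let $s=\min\{q,4\}$, so that $2<s\le2d$, and let $M_r=r^{-1}\operatorname{osc}_{B(p,r)}\hat N$. Lemma 1, Tonelli's theorem, (10) and (11) give
$$\|M_r\|_{L^s}\le M:=C\sigma\sqrt\Phi\qquad\text{for every }r>0.$$
The proximal objective of $f_i$ is $1/(2\gamma)$-strongly convex with minimizer $p$. So if the sampled objective at $y$ is at most its value at $p$, then
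$$\frac{\|y-p\|^2}{4\gamma}\le\hat N(p)-\hat N(y).$$
Let $r_j=16\gamma M2^j$. If such a $y$ satisfies $r_{j-1}<\|y-p\|\le r_j$, then $M_{r_j}\ge2^jM$. This event has probability at most $2^{-js}$.

By Borel–Cantelli, the set of such $y$ is almost surely bounded, so $\hat p$ exists. For $l\in\{1,2\}$, the same estimate gives
$$\mathbf E\|u\|^l\le(16M)^l\sum_{j\ge0}2^{j(l-s)}.$$
Thus Lemma 2 applies with $\beta=32M$ and $v^2=CM^2q/(q-2)$. Substituting $\gamma=1/(2LK^{1/3})$ in (6) completes the proof. ∎

## Appendix D. Proof of Theorem 3

We construct one cell for each term of $\Phi$. Both will have $\theta=1$ if $m\le2^d$, and $\theta\ge1/2$ otherwise.

**The second term.** Use the cell of Appendix B with $\varepsilon=1/4$, $\pi=\min\{1,2^d/m\}$ and $A\ge\kappa_q/2$, which (8) permits. Then $\pi\varepsilon^d\le1/(2m)$ and $\alpha\ge m^{1/q}/16$. Some sample has $I=1$ with probability 1 if $m\le2^d$, and with probability at least $1-e^{-4}$ otherwise. By (9), we can take $h=\kappa_qm^{1/q-1}/128$.

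**The first term.** Let $\ell=\sqrt{\min\{1,d/m\}/8}$. For independent uniform signs,
$$\mathbf P(\eta_1+\dots+\eta_m\ge m\ell)\ge11^{-d}. \tag{12}$$
To see this, split the signs into $l=\min\{m,d\}$ blocks, each of size at least $m/(2l)$. By the Paley–Zygmund inequality and symmetry, a block of size $t$ has sum at least $\sqrt t/2$ with probability at least $3/32>1/11$. If all blocks do, the total is at least $\sqrt{lm/8}=m\ell$.

Let the sample $\xi$ be uniform on $\{1,\dots,2m\}$. For $\eta\in\{\pm1\}^{2m}$ with average $\bar\eta$, the function $c_\eta(\xi)=(\eta_\xi-\bar\eta)/2$ is centered and bounded by 1. On a minibatch with empirical distribution $\mu$, its average is
$$\frac12\sum_{\xi=1}^{2m}\eta_\xi\Big(\mu_\xi-\frac1{2m}\Big).$$

Fix the minibatch, choose $m$ indices that it misses, and draw $\eta$ uniformly. By (12), these indices contribute at most $-\ell/4$ with probability at least $11^{-d}$. The remaining contribution is independent and symmetric. The average is therefore at most $-\ell/4$ with probability at least $11^{-d}/2$.

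Now draw $88^d$ independent sign vectors $\eta^j$. Call a minibatch *bad* if none of them gives an average at most $-\ell/4$. Each minibatch is bad with probability at most $\exp(-8^d/2)$. There are at most $\binom{3m-1}{m}\le8^m$ empirical distributions. If $m\le2^d$, then $8^m\exp(-8^d/2)<1$, so some choice of sign vectors has no bad minibatch. For any $m$, Fubini's theorem gives a choice for which bad minibatches have probability at most $1/2$. Fix the appropriate choice.

The unit ball contains $88^d$ balls of radius $1/352$ with disjoint interiors. This follows by taking a maximal $1/176$-separated subset of $B(0,1/2)$ and comparing volumes. In the $j$th ball, place a smooth 1-Lipschitz bump $\psi_j$ of height $1/704$. Then
$$H=\sum_jc_{\eta^j}(\xi)\,\psi_j$$
is a cell with $\|\nabla H\|\le1$ everywhere. Every minibatch that is not bad has $\min\hat H\le-\ell/2816$.

**Conclusion.** One of the two cells has $h\ge c\sqrt\Phi$. Apply Lemma 3 with an interval $\Gamma$ containing all $K$ step sizes. Under either hypothesis of the theorem, $W_k\ge g^2/2\ge c\min\{LV_0,\sigma^2\Phi\}$ for all $k<K$. The cell for the first term gives the statement about bounded noise. ∎

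## Appendix E. Proof of Proposition 1

The sampled proximal objective is $(\delta/\gamma)$-strongly convex, and its gradient at $p$ is $\nabla\hat N(p)$. Hence $\|u\|\le\|\nabla\hat N(p)\|/\delta$. The point $p$ does not depend on the minibatch, so we may take $v^2=\sigma^2/(\delta^2m)$.

To bound the bias, let $e(x)$ and $\hat e(x)$ be the minimum values of the proximal objectives of $f_i$ and $\hat F_i$, that is, their Moreau envelopes. Strong convexity gives
$$0\le e(x)+\hat N(p)-\hat e(x)\le\frac{\gamma}{2\delta}\|\nabla\hat N(p)\|^2.$$
Therefore $G=e-\mathbf E\hat e$ satisfies $0\le G\le\gamma\sigma^2/(2\delta m)$ everywhere.

Testing the point $p+h$ in the definition of $e(x+h)$ gives
$$e(x+h)\le e(x)+\gamma^{-1}\langle x-p,h\rangle+\tfrac L2\|h\|^2 .$$
Weak convexity at $\hat p$, where $\nabla\hat F_i(\hat p)=(x-\hat p)/\gamma$, gives
$$\hat e(x+h)\ge\hat e(x)+\gamma^{-1}\langle x-\hat p,h\rangle+\min_w\Big(\frac{\|w-h\|^2}{2\gamma}-\frac\rho2\|w\|^2\Big).$$
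The last minimum equals $-\rho\|h\|^2/(2(1-\gamma\rho))$. Subtracting and taking expectations,
$$0\le G(x+h)\le G(x)+\langle\mathbf Eu,h\rangle+\tfrac12(L+\rho/\delta)\|h\|^2 .$$
Minimizing over $h$ yields
$$\|\mathbf Eu\|^2\le2(L+\rho/\delta)G(x)\le\frac{(L+\rho)\gamma\sigma^2}{\delta^2m}=:\beta^2 .$$
Now (5) and $8L^3\gamma^3\le4L^2\gamma^2$ give (1). The rate follows from (6) with $\delta=1/2$ and
$$\gamma=\min\bigg\{\frac1{2\rho},\ \frac1{2LK^{1/3}},\ \sqrt{\frac{mV_0}{(L+\rho)\sigma^2K}}\bigg\}.\qquad∎$$

## Appendix F. Proof of Proposition 2

Let $\mu=L+1/\gamma$, so that $\mu<L+\rho$. Fix $\lambda\in(\mu,L+\rho)$ and $\varepsilon\in(0,1/3)$ with
$$\lambda(1-3\varepsilon)^2>\mu(1+3\varepsilon)^2.$$
Put $T=\big(\frac{1+2\varepsilon}{1+\varepsilon}\big)^d$ and $\pi=d^2T^{-1/(2m)}$. Throughout, $d$ is sufficiently large, so $\pi$ is exponentially small.

**The centers.** On the torus $\mathbb R^d/5\mathbb Z^d$, take a Poisson process with one expected point per ball of radius $1+\varepsilon$. Such a ball contains more than $d^2$ points with probability at most $e^{2-d^2}$. A ball of radius $1+2\varepsilon$ contains fewer than $T/2$ points with probability at most $e^{-T/8}$.

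The torus has an $\varepsilon$-net of size $e^{\mathcal O(d\log d)}$, so some realization avoids both events at every net point. Let $\Lambda\subset\mathbb R^d$ be its periodic extension. Every unit ball contains at most $d^2$ points of $\Lambda$, and every ball of radius $1+3\varepsilon$ contains at least $T/2$.

**The losses.** A sample $\xi\subset\Lambda$ retains each point independently with probability $T^{-1/(2m)}$. Let $\Omega$ be the union of the open balls of radius $1-2\varepsilon$ around the retained points. Define
$$S_0(y)=\tfrac\lambda2\min\{1,\operatorname{dist}(y,\Omega^c)\}^2,\qquad S(y)=\operatorname{avg}_{B(y,\varepsilon)}S_0 .$$
The function $S_0$ is $\lambda$-Lipschitz. Moreover, $-S_0$ is $\lambda$-weakly convex, being the supremum of $-\lambda/2$ and the quadratics $-\frac\lambda2\|y-z\|^2$ with $z\notin\Omega$. Both properties pass to $S$, and the divergence theorem shows that $\nabla S$ is $(\lambda d/\varepsilon)$-Lipschitz. We also have two further properties:

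1. If $w\in\xi$, then $S(w)\ge\frac\lambda2(1-3\varepsilon)^2$.
2. For each fixed $z$, the sample misses $B(z,1)$ with probability at least $1-\pi$. In that case $S=0$ on $B(z,\varepsilon)$.

By property 2, $0\le\mathbf ES\le\pi\lambda/2$, and $\nabla\mathbf ES$ is $(\pi\lambda d/\varepsilon)$-Lipschitz locally, hence globally. Set
$$F(y;\xi)=\tfrac L2\|y\|^2+\mathbf ES(y)-S(y).$$
This loss is $\rho$-weakly convex, because $\lambda(1+\pi d/\varepsilon)\le L+\rho$. Its gradient variance is at most $\sigma_0^2:=\pi\lambda^2$.

**One round.** Up to a constant, the proximal objective is $\frac\mu2\|y-p\|^2+\hat N(y)$. Each center belongs to all $m$ samples with probability $T^{-1/2}$. So with probability at least $1-e^{-\sqrt T/2}\ge3/4$, some such center lies in $B(p,1+3\varepsilon)$. By property 1, the objective there is at most
$$\tfrac\mu2(1+3\varepsilon)^2-\tfrac\lambda2(1-3\varepsilon)^2+\tfrac{\pi\lambda}2<0 .$$

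Let $z=\mathbf E\hat p$, which is finite because $\hat N$ is uniformly bounded. By property 2, with probability at least $1-m\pi\ge3/4$, the objective is nonnegative on $B(z,\varepsilon)$. Hence $\mathbf P(\|\hat p-z\|>\varepsilon)\ge1/2$, and $\hat p$ has variance at least $\varepsilon^2/2$.

The workers are conditionally independent given $x^k$, so
$$W_{k+1}=L^2\,\mathbf E\|x^{k+1}\|^2\ge\frac{L^2\varepsilon^2}{2n}=\frac{L^2\varepsilon^2}{2\lambda^2\pi}\cdot\frac{\sigma_0^2}n\ge e^{ad/m}\frac{\sigma_0^2}{n},\qquad a=\frac14\ln\frac{1+2\varepsilon}{1+\varepsilon}.$$
Finally, replace $F(y;\xi)$ by $t^2F(y/t;\xi)$ with $t=\sigma/\sigma_0$. This preserves $f_i$ and $\rho$, and it scales both the trajectories and the gradient noise by $t$. ∎
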